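# CONVEX LEARNING OF WELL-CONDITIONED DOUBLY SPARSE TRANSFORMS FROM LOGARITHMICALLY MANY SIGNALS WITH DEPENDENT, PAIRWISE SEPARATED CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A doubly sparse transform is the product of a sparse matrix $B$ and a fixed analytical transform. The existing convex formulation for learning it treats $B$ as a perturbation of the identity, and guarantees minimization of an objective rather than recovery of $B$. We show that a polynomial-time sequence of convex programs recovers $B$ itself, with no initialization, from $\mathrm{poly}(k)\log n$ signals of dimension $n$. Here $B$ is any well-conditioned matrix with at most $k$ nonzeros in each row and column. We assume that each code entry has mean zero given the others, that eighth moments are bounded, and that every pair of entries satisfies a fourth-moment separation condition. The supports and magnitudes of the codes may otherwise be arbitrarily dependent. For Gaussian scale mixtures, separation only asks that no two coefficients have nearly the same variance pattern, and identical patterns make recovery impossible. Recovery holds to any fixed accuracy in spectral norm. It is exact when the codes are also sub-Gaussian and each coefficient retains a constant share of its energy when any other is zero.

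***Index Terms*—** Sparse representations, Convex learning, Exact recovery, Sample complexity

## 1. INTRODUCTION

In the transform model, a signal $y\in\mathbb R^n$ becomes approximately sparse when multiplied by a matrix $W$. Ravishankar and Bresler [1, 2] proposed learning $W=B\Phi$, with $\Phi$ an analytical transform such as the DCT and $B$ a sparse matrix. A synthesis counterpart appears in [3], and a recent variant controls the conditioning explicitly [4]. In [1], the matrix $B$ is modeled as the identity plus a nearly skew-symmetric correction. This yields a convex problem, which is solved at rate $O(1/k^2)$ in the iteration count.

That guarantee does not say whether the minimizer is the transform that sparsifies the data, or what to do when $B$ is far from the identity. It also leaves open how much data is needed. A matrix with $k$ nonzeros per row has only $kn$ parameters, while each signal supplies $n$ numbers, so far fewer than $n$ signals ought to suffice. A useful answer must allow dependent codes, because the transform coefficients of images have strongly dependent magnitudes [5].

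Earlier recovery results treat these issues separately. Methods for square dictionaries [6, 7, 8] assume independent code entries and use at least $n$ signals. For doubly sparse dictionaries with $m$ atoms of sparsity $k$, Nguyen, Wong and Hegde [9] use $\widetilde O(mk)$ signals. They allow overcompleteness, but assume incoherence and uniformly random supports. Wang and Drton [10] work with fewer samples than variables, for a $B$ that is triangular up to permutation and independent sources, by searching over small sets of variables. For dependent codes, Barak, Kelner and Steurer [11] use sum-of-squares relaxations, and Awasthi and Vijayaraghavan [12] prove identifiability for arbitrary supports and give an algorithm in a semirandom model. Both use polynomially many signals in $n$. Separation of dependent sources in fixed dimension is studied in [13, 14, 15].

In this work, we obtain polynomial time, a logarithmic sample size, and dependent codes together. Let $B$ be well-conditioned, with sparse rows and columns. Let the codes have conditionally centered entries, bounded eighth moments, and pairwise separated fourth moments. Then $\Lambda^{O(1)}\log n$ signals suffice, where $\Lambda$ bounds the sparsity of $B$, its conditioning, the moments, and the inverse separation. For example, an adversary may choose all the supports, if each coefficient is active in a fixed fraction of the signals, any two coefficients differ in activity on a fixed fraction, and the nonzero values are then drawn from a Gaussian. We know of no earlier polynomial-time guarantee of this kind with fewer than $n$ signals.

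Three difficulties arise. With dependent magnitudes, the fourth cumulant tensor need not be sparse or of low rank. A row of $B$ need not be a local maximizer of kurtosis. Finally, rows that have been found cannot be removed by ordinary least squares when there are fewer signals than rows. We use a semidefinite program whose error is independent of the dimension, and we correct each row with a system of equations that does not refer to the other estimates. The correction stops errors from accumulating over the $n$ rows.

Several tools are borrowed. Fourth-moment maximization and its relaxation follow [8, 11], the entrywise $\ell_1$ constraint follows sparse PCA [16], and rounding by random contraction follows [17]. The covariance step is a version of CLIME [18]. The anchor constraint is modeled on the unit diagonal of [1], and the last linear program is related to those of [1, 6].

## 2. TRANSFORM LEARNING

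### 2.1. Problem Formulations

Let $Y\in\mathbb R^{n\times N}$ hold the training signals, and let $Z=\Phi Y$. We assume that
$$BZ=X$$
for an unknown invertible $B$. The matrix $X$ includes any transform-domain residual. Write $D=B^{-1}$, and let $r_j\in\mathbb R^n$ be the $j$th row of $B$. Let $x$ be a uniformly chosen column of the random matrix $X$, and put $z=Dx$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are always entrywise.

We make three assumptions, with a known integer $\Lambda\ge2$.

**(A1)** Each row and each column of $B$ has at most $\Lambda$ nonzeros, and $\|B\|,\|B^{-1}\|\le\Lambda$.

**(A2)** The columns of $X$ are independent, but need not be identically distributed. Each entry has mean zero given the other entries of its column. Moreover, $\mathbb Ex_j^2=1$ and $\mathbb Ex_j^8\le\Lambda^8$ for all $j$.

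**(A3)** For all $j\ne l$,
$$\gamma_{jl}:=\mathbb Ex_j^4+\mathbb Ex_l^4-6\,\mathbb Ex_j^2x_l^2\ \ge\ 1/\Lambda .$$

The unit variances fix the scale of the rows of $B$. Assumption (A3) says that rotating two coefficients by $45^\circ$ makes them less sparse: the sum of their fourth moments drops by $\gamma_{jl}/2$. It covers the following models.

*Gaussian scale mixtures.* Let $X_{jt}=\sigma_{jt}g_{jt}$, with the $g_{jt}$ independent standard Gaussians that are independent of the scales. Within a column, the scales may depend on each other in any way. Then
$$\gamma_{jl}=3\,\mathbb E(\sigma_j^2-\sigma_l^2)^2. \tag{1}$$
In particular, take fixed supports with $\theta N$ nonzeros in each row and $\sigma_{jt}^2\in\{0,1/\theta\}$. If any two supports differ in at least $\beta N$ places, then $\gamma_{jl}\ge3\beta/\theta^2$ and $\mathbb Ex_j^8=105/\theta^3$.

*Arbitrary magnitudes with random signs.* Suppose that $\mathbb E[x_j^4 1_{\{x_l\ne0\}}]\le\alpha\,\mathbb Ex_j^4$ for all $j\neq l$, with $\alpha<1/3$. The inequality $2x_j^2x_l^2\le x_j^4+x_l^4$ on the overlap gives $\gamma_{jl}\ge2(1-3\alpha)$.

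*Noisy codes.* Adding independent white Gaussian noise of variance $s^2$ to the codes and renormalizing divides $\gamma_{jl}$ by $(1+s^2)^2$.

The convex formulation of [1] is
$$\text{(P1)}\quad\min_{A,X}\ \|(I+A)Z-X\|_F^2+\tfrac\eta4\|A+A^T\|_F^2+\mu\|A\|_1+\xi\|X\|_1\quad s.t.\ \ A_{ii}=0\ \ \forall\, i .$$
Its unit diagonal breaks the symmetry among the rows by tying row $i$ to coordinate $i$. We keep this idea, but try every coordinate as the anchor, and we lift a row $b$ to the tensor $b^{\otimes4}$.

Let $\Sigma=\mathbb Ezz^T$ and $T=\mathbb Ez^{\otimes4}$. Suppose that we have symmetric estimates $\hat\Sigma$ and $\hat T$ with entrywise error at most $\epsilon$. From $\hat\Sigma$ we will compute a matrix $S$ that is close to $\Sigma$ in spectral norm. Put $\nu(b)=b^TSb$.

Our variable is a fully symmetric tensor $V\in(\mathbb R^n)^{\otimes4}$. We write $V\succeq0$ if it is positive semidefinite as an $n^2\times n^2$ matrix. For a quartic form $p(b)=\langle P,b^{\otimes4}\rangle$, we write $V[p]=\langle P,V\rangle$. Given the rows $\hat B_J$ found so far and an anchor $a\in\{1,\dots,n\}$, we solve
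$$\text{(C1)}\quad\max_V\ \langle\hat T,V\rangle-\Lambda^4\,V\big[\nu(b)\,\|\hat B_JSb\|^2\big]$$
$$s.t.\ \ V\succeq0,\quad\|V\|_1\le2\Lambda^8,\quad|V[\nu^2]-1|\le\epsilon,\quad V[b_a^2\,\nu]\ge\tfrac12\Lambda^{-3}.$$
The first term rewards a sparse output, and the second penalizes the rows already found. The $\ell_1$ constraint makes the effect of the moment errors independent of $n$.

Problem (C1) gives a coarse estimate of a new row. To correct it, define $p_a(b)=e_a-(\Sigma b)_a\,b$, and let $R(b)$ be the vector with entries
$$b^T\Sigma b-1,\qquad T(b,b,b,p_a),\qquad T(b,p_a,p_c,p_d)\qquad(1\le a,c,d\le n). \tag{2}$$
These vanish at every row of $B$. They express that reflecting one coefficient leaves the fourth moments unchanged. Let $\hat R$ be the same map with $S,\hat T$ in place of $\Sigma,T$. Given an estimate $b^0$ and a radius $\rho$, we solve the linear program
$$\text{(C2)}\quad\min_b\ \|\hat R(b^0)+\nabla\hat R(b^0)(b-b^0)\|_\infty\quad s.t.\ \ \|b-b^0\|_1\le\rho .$$

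When the codes have exact zeros, each estimated row $\hat r_j$ is passed to one more linear program,
$$\text{(C3)}\quad\min_b\ \tfrac1N\|Z^Tb\|_1+\mu\|b\|_1\quad s.t.\ \ \langle S\hat r_j,b\rangle=1 .$$

### 2.2. Algorithms and Properties

**DOSLAR Algorithm.** The algorithm is given in Fig. 1. To *threshold at $t$* means to zero all entries of magnitude at most $t$. The absolute constant $c_0$ is fixed in Lemma 3.

> **Input:** $\hat\Sigma$, $\hat T$, $\epsilon$, $\Lambda$, and a failure probability $\delta$.
>
> **Initialization:** For each $a$, find $\omega_a$ with $\|\omega_a\|_1\le\Lambda^4$ and $\|\hat\Sigma\omega_a-e_a\|_\infty\le\Lambda^4\epsilon$. Take the symmetric part of $[\omega_1,\dots,\omega_n]$, threshold it at $2\Lambda^8\epsilon$, and let $S$ be its inverse. Start with $\hat B_J$ empty.
>
> **Repeat $n$ times:**
>
> 1. Solve (C1) for every anchor. Keep the solution $V$ with the largest objective, and put $\widetilde V=(S^{1/2})^{\otimes4}V$.
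> 2. Draw $\lceil5\log(n/\delta)\rceil$ independent standard Gaussian $n\times n$ matrices $G$. For each, compute an orthonormal eigenbasis of the matrix $\widetilde V(G)$ with entries $\sum_{c,d}\widetilde V_{a a' cd}G_{cd}$. Among all these eigenvectors, let $y$ maximize $\langle\widetilde V,y^{\otimes4}\rangle$.
> 3. Let $b^0$ be $S^{-1/2}y$ with all but its $\Lambda$ largest-magnitude entries zeroed.
> 4. For $\rho=\epsilon^{1/5},\epsilon^{1/3},\epsilon^{1/2}$ in turn, replace $b^0$ by the solution of (C2), thresholded at $\Lambda^{c_0}(\epsilon+\rho^2)$.
> 5. Append $b^0$ to $\hat B_J$.

**Fig. 1.** DOubly Sparse Learning by Anchored Relaxations (DOSLAR).

All the programs have polynomial size, and we count arithmetic operations and eigendecompositions in the usual real-number model. Problem (C1) need only be solved to additive accuracy $\epsilon$. The proof uses one anchor, whose feasible set contains a ball of radius $\epsilon/\mathrm{poly}(n\Lambda)$. To see this, add a small multiple of the Gaussian fourth-moment tensor to the point $V^*$ in Lemma 4. Anchors with no such ball may be skipped, so the ellipsoid method applies.

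**Recovery by DOSLAR.** The first theorem shows that entrywise knowledge of the moments determines $B$ in spectral norm, with no loss in the dimension. In each statement below, $C$ is a sufficiently large absolute constant, and $0<\delta\le1/2$.

**Theorem 1.** *Assume (A1)–(A3). Let $\hat\Sigma,\hat T$ be any symmetric estimates with entrywise error at most $\epsilon\le\Lambda^{-C}$. With probability at least $1-\delta$ over its own randomness, DOSLAR returns a matrix $\hat B$ such that, for some signed permutation matrix $\Pi$,*
$$\|\hat B-\Pi B\|\le\Lambda^C\epsilon,\qquad\operatorname{supp}\hat B\subseteq\operatorname{supp}\Pi B .$$

Entrywise estimates of the moments require only logarithmically many signals. This gives our main result.

**Theorem 2.** *Assume (A1)–(A3), let $0<\zeta<1$, and let*
$$N\ge\Lambda^C\zeta^{-2}\log(n/\delta).$$
*DOSLAR, applied to clipped empirical moments, runs in time polynomial in $n$ and $N$. With probability at least $1-\delta$, it returns $\hat B$ with $\|\hat B-\Pi B\|\le\zeta$ and $\operatorname{supp}\hat B\subseteq\operatorname{supp}\Pi B$, for some signed permutation matrix $\Pi$. This remains true if an adversary alters up to $\Lambda^{-C}\zeta^2N$ entries in each row of $Z$.*

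The exponent of the running time does not depend on the sparsity of $B$, whereas enumerating the supports of a $k$-sparse row involves $\binom nk$ cases. The moment bound in (A2) grows polynomially as the fraction $\theta$ of active coefficients decreases. The sample size is therefore logarithmic in $n$ when $\theta$ and the other parameters are fixed.

**Exact Recovery.** Exact zeros in the codes remove the remaining error.

**Theorem 3.** *Assume (A1)–(A3), with unaltered data. Assume also that, for all $j\ne l$, all columns $X_t$, and all $v\in\mathbb R^n$,*
$$\mathbb E\big[x_l^2\,1_{\{x_j=0\}}\big]\ge1/\Lambda,\qquad\mathbb E\,e^{\langle v,X_t\rangle}\le e^{\Lambda^2\|v\|^2/2}. \tag{3}$$
*There is a weight $\mu$, depending only on $\Lambda$, with the following property. If $N\ge\Lambda^C\log(n/\delta)$, then with probability at least $1-\delta$, DOSLAR followed by (C3) returns every row of $B$ exactly, up to order and nonzero scaling.*

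The second condition in (3) holds for random signs with magnitudes at most $\Lambda$, and for Gaussian scale mixtures with scales at most $\Lambda$. Theorem 2 also transfers to the square synthesis model of [3, 9].

**Corollary 1.** *Let $Z=DX$, where now $D$ satisfies (A1), and $X$ has identically distributed columns satisfying (A2) and (A3). For $0<\zeta<1$ and $N\ge\Lambda^C\zeta^{-2}\log(n/\delta)$, a polynomial-time algorithm recovers $D$ to spectral error $\zeta$, up to a signed permutation of its columns, with probability at least $1-\delta$.*

Neither the separation nor the factor $\log n$ can be dropped.

**Proposition 1.** *(a) In a Gaussian scale mixture with $\gamma_{jl}=0$, rotating rows $j$ and $l$ of $B$ by any angle leaves the law of $Z$ unchanged. The rotation preserves the singular values of $B$ and at most doubles its row and column sparsity.*

*(b) Let $\Lambda=3$, let $n\to\infty$ through even values, and let $N\le\frac14\log_2n$. For every estimator, the worst-case probability under (A1)–(A3) of recovering $B$ to spectral error $1/4$, up to a signed permutation, tends to zero.*

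## 3. PROOFS

We write $u\lesssim v$ when $u\le\Lambda^cv$ for an absolute constant $c$. We write $O_\Lambda(v)$ for a quantity whose absolute value is $\lesssim v$. Throughout, $\epsilon\le\Lambda^{-c}$ for a sufficiently large absolute $c$. Changing the sign of a row of both $B$ and $X$ preserves the assumptions, so we fix the sign of each row when it is found.

**Coordinates and Moments.** To each $b$ we associate $q=D^Tb$, so that $b=B^Tq$ and $b^Tz=q^Tx$. The row $r_j$ corresponds to $q=e_j$. By (A1), every row and column of $B$ has $\ell_1$ norm at most $\Lambda^2$. Every row has an entry whose square is at least $\Lambda^{-3}$.

By (A2), any monomial in $x$ of degree at most four in which some variable appears exactly once has mean zero. Hence $\Sigma=DD^T$ and $b^T\Sigma b=\|q\|^2$. Put $m_j=\mathbb Ex_j^4\in[1,\Lambda^4]$ and $m_{jl}=\mathbb Ex_j^2x_l^2$. Expanding the fourth power gives
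$$\mathbb E(q^Tx)^4=\sum_jm_jq_j^4+3\sum_{j\ne l}m_{jl}q_j^2q_l^2=\|q\|^2\sum_jm_jq_j^2-\frac12\sum_{j\ne l}\gamma_{jl}\,q_j^2q_l^2, \tag{4}$$
where the sums over $j\neq l$ run over ordered pairs.

The terms $q_jx_j$ are martingale differences. Burkholder's inequality [19] bounds the $L^8$ norm of their sum by an absolute constant times the $L^8$ norm of $(\sum_jq_j^2x_j^2)^{1/2}$. Minkowski's inequality then gives
$$\big(\mathbb E(q^Tx)^8\big)^{1/8}\lesssim\|q\|. \tag{5}$$
In particular, the entries of $\Sigma$ and $T$ are $O_\Lambda(1)$.

**Lemma 1.** *Let $Z=D'X$, where $\|D'\|\le2\Lambda$ and $X$ satisfies (A2). There is $\sigma=\Lambda^{O(1)}$ such that, if $N\ge30\sigma^2\epsilon^{-2}\log(4n^4/\delta)$, clipped empirical means estimate all second and fourth moments to accuracy $\epsilon$ with probability at least $1-\delta$. This tolerates $\epsilon^2N/(72\sigma^2)$ altered entries in each row of $Z$.*

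*Proof.* Let $\xi_t$ be a fixed monomial of degree two or four in the column $Z_t$. By (5) and Hölder's inequality, $N^{-1}\sum_t\mathbb E\xi_t^2\le\sigma^2$ for a suitable $\sigma$. Clip each $\xi_t$ to $[-M,M]$, with $M=3\sigma^2/\epsilon$, and average.

The bias is at most $\sigma^2/M=\epsilon/3$. By Bernstein's inequality, the deviation exceeds $\epsilon/3$ with probability at most $2\exp(-N\epsilon^2/(30\sigma^2))$. The alterations affect at most $4\epsilon^2N/(72\sigma^2)$ terms, each by at most $2M$, so they move the average by at most $\epsilon/3$. A union bound over at most $2n^4$ monomials finishes the proof. ∎

We use two elementary facts. If a vector or matrix is known to entrywise error $t$, then thresholding at $t$ gives an estimate supported within the true support, with entrywise error at most $2t$. Also, a matrix with at most $k$ nonzeros in each row and column has spectral norm at most $k$ times its largest entry in magnitude.

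**Lemma 2.** *The initialization is feasible, and $\|S-\Sigma\|\lesssim\epsilon$. The same bound holds for the differences of the inverses, square roots, and inverse square roots.*

*Proof.* The matrix $\Omega=\Sigma^{-1}=B^TB$ has at most $\Lambda^2$ nonzeros in each row and column, and each row and column has $\ell_1$ norm at most $\Lambda^4$. Hence $\Omega e_a$ is a feasible choice of $\omega_a$. Any feasible choice has $\|\Sigma\omega_a-e_a\|_\infty\le2\Lambda^4\epsilon$. Multiplying by $\Omega$ gives $\|\omega_a-\Omega e_a\|_\infty\le2\Lambda^8\epsilon$.

Symmetrization preserves this bound. The two facts above then give $\|S^{-1}-\Omega\|\le4\Lambda^{10}\epsilon$. The spectrum of $\Omega$ lies in $[\Lambda^{-2},\Lambda^2]$, and the remaining bounds follow. ∎

**Correction of a Row.** The next lemma does not involve the estimates of the other rows.

**Lemma 3.** *There is an absolute constant $c_0$ such that the following holds with $\Gamma=2\Lambda^{c_0+1}$. Let $\|b^0-r_j\|_1\le\rho\le1$. Any solution of (C2), thresholded at $\Lambda^{c_0}(\epsilon+\rho^2)$, is supported within the support of $r_j$ and lies within $\ell_1$ distance $\Gamma(\epsilon+\rho^2)$ of $r_j$.*

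*Proof.* At $b=r_j$, each $p_a^Tz$ is a linear combination of the $x_l$ with $l\ne j$. Thus every monomial in the last two expressions of (2) contains a variable exactly once, and $R(r_j)=0$.

We claim that, for every $\Delta\in\mathbb R^n$,
$$\|\Delta\|_\infty\lesssim\|\nabla R(r_j)\Delta\|_\infty. \tag{6}$$
Let $h=D^T\Delta$. The derivative of the first entry of $R$ is $2h_j$. For $l\ne j$, we have $\sum_aB_{la}\,p_a(b)^Tz=x_l-q_l\,q^Tx$. Therefore
$$\phi_l(q)=\mathbb E\big[(q^Tx)(x_l-q_l\,q^Tx)^3\big]-\mathbb E\big[(q^Tx)^3(x_l-q_l\,q^Tx)\big]$$
is a fixed linear combination of the entries of $R(b)$. Its coefficients have $\ell_1$ norm at most $\Lambda^6+\Lambda^2$. The derivative of $\phi_l$ at $q=e_j$ in the direction $h$ is
$$h_l(m_l-3m_{jl})-h_l(3m_{jl}-m_j)=\gamma_{jl}h_l .$$
By (A3), $\|h\|_\infty\le2\Lambda^7\|\nabla R(r_j)\Delta\|_\infty$. Since $\|\Delta\|_\infty=\|B^Th\|_\infty\le\Lambda^2\|h\|_\infty$, this proves (6).

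Each entry of $R$ is a sum of at most eight terms $\langle H,b^{\otimes i}\rangle$ with $i\le7$. The entries of $H$ are constants or signed products of at most four entries of $\Sigma$ and $T$. They are $O_\Lambda(1)$, and they change by $O_\Lambda(\epsilon)$ on passing to $\hat R$. Hence, whenever $\|b\|_1,\|b'\|_1\le\Lambda^2+1$,
$$\|\hat R(b)-R(b)\|_\infty\lesssim\epsilon,\qquad\|(\nabla\hat R(b')-\nabla R(b))\Delta\|_\infty\lesssim(\epsilon+\|b-b'\|_1)\|\Delta\|_1. \tag{7}$$

Let $\mathcal L(b)=\hat R(b^0)+\nabla\hat R(b^0)(b-b^0)$. Integrating (7) along the segment from $b^0$ to $r_j$ gives $\|\mathcal L(r_j)\|_\infty\lesssim\epsilon+\rho^2$. Since $r_j$ is feasible, a minimizer $b$ of (C2) satisfies the same bound.

Put $\Delta=b-r_j$. Then $\|\Delta\|_1\le2\rho$ and $\nabla\hat R(b^0)\Delta=\mathcal L(b)-\mathcal L(r_j)$. By (7), $\|\nabla R(r_j)\Delta\|_\infty\lesssim\epsilon+\rho^2$. By (6), $\|\Delta\|_\infty\le\Lambda^{c_0}(\epsilon+\rho^2)$ for an absolute $c_0$. Thresholding leaves at most $\Lambda$ erroneous entries, each with at most twice this error. ∎

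**Tightness of the Relaxation.** Let $J$ be a proper subset of the row indices, and suppose that
$$\|\hat B_J-B_J\|\le2\Lambda\Gamma\epsilon. \tag{8}$$
The vectors $o_j=\Sigma^{1/2}r_j$ are orthonormal, because $B\Sigma B^T=I$.

**Lemma 4.** *Under (8), the tensor in Step 1 has the form $\widetilde V=\sum_jw_jo_j^{\otimes4}+E$, where $w_j\ge0$ and*
$$\sum_jw_j\le2,\qquad\sum_{j\in J}w_j\lesssim\epsilon,\qquad\max_jw_j\ge\tfrac15\Lambda^{-6},\qquad\|E\|_F\lesssim\sqrt\epsilon .$$

*Proof.* If $f$ and $g$ are nonnegative quadratic forms, then $fg$ is a sum of squares of quadratic forms. So $V[fg]\ge0$ for every feasible $V$. We may therefore apply inequalities between quadratic forms to either factor of such a product.

By Lemma 2 and (8), and since $B_J\Sigma b=q_J$,
$$\big|\nu(b)-\|q\|^2\big|\lesssim\epsilon\|q\|^2,\qquad\big|\|\hat B_JSb\|^2-\|q_J\|^2\big|\lesssim\epsilon\|q\|^2 .$$
Hence $V[\|q\|^4]=1+O_\Lambda(\epsilon)\le2$. Also $|\langle\hat T-T,V\rangle|\le\epsilon\|V\|_1\lesssim\epsilon$. By (4), the objective of (C1) equals $V[F]+O_\Lambda(\epsilon)$, where
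$$F(q)=\|q\|^2\sum_j\big(m_j-\Lambda^41_{\{j\in J\}}\big)q_j^2-\frac12\sum_{j\ne l}\gamma_{jl}q_j^2q_l^2 .$$

Choose $i\notin J$ with the largest $m_i$. The tensor $V^*=r_i^{\otimes4}/\nu(r_i)^2$ is feasible when the anchor is the position of a largest-magnitude entry of $r_i$. Its objective is $m_i+O_\Lambda(\epsilon)$. The selected $V$ therefore satisfies $V[F]\ge m_i-O_\Lambda(\epsilon)$.

For $j\in J$ we have $m_j-\Lambda^4\le0\le m_i-1$. Together with (A3), this shows that
$$m_i\|q\|^4-F(q)-\|q\|^2\|q_J\|^2-\frac1{2\Lambda}\sum_{j\ne l}q_j^2q_l^2$$
is a nonnegative combination of the squares $(q_jq_l)^2$. Applying $V$ gives
$$V\big[\|q\|^2\|q_J\|^2\big]+\sum_{j\ne l}V[q_j^2q_l^2]\lesssim\epsilon. \tag{9}$$

Let $U_{jlst}=V[q_jq_lq_sq_t]$ and $w_j=U_{jjjj}$. The first two bounds of the lemma follow from $V[\|q\|^4]\le2$ and (9).

For the third, let $a$ be the selected anchor and $I_a=\{j:B_{ja}\ne0\}$. By Cauchy–Schwarz, $b_a^2\le\Lambda^2\sum_{j\in I_a}q_j^2$. The anchor constraint and (9) give
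$$\tfrac12\Lambda^{-3}\le V[b_a^2\nu]\le2\Lambda^2\sum_{j\in I_a}V\big[q_j^2\|q\|^2\big]\le2\Lambda^3\max_jw_j+O_\Lambda(\epsilon).$$

For the last bound, note that $U$ is fully symmetric and positive semidefinite, with trace at most $2$. In particular, $U_{jlst}^2\le U_{jljl}U_{stst}$. If four indices are not all equal, then the first differs from one of the other three. By symmetry and (9),
$$\Big\|U-\sum_jw_je_j^{\otimes4}\Big\|_F^2\le3\sum_{j\ne l}\sum_{s,t}U_{jlst}^2\le6\sum_{j\ne l}U_{jljl}\lesssim\epsilon .$$
Finally, $\widetilde V=(S^{1/2}B^T)^{\otimes4}U$ and $\|U\|_F\le2$. By Lemma 2, $S^{1/2}B^T$ is within $O_\Lambda(\epsilon)$, in spectral norm, of the orthogonal matrix with columns $o_j$. ∎

**Lemma 5.** *Under (8), with probability at least $1-\delta/n$, Step 3 produces $b^0$ with $\|b^0-r_j\|_1\lesssim\epsilon^{1/4}$, for some $j\notin J$ and a choice of the sign of $r_j$.*

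*Proof.* Let $w=w_i$ be the largest weight in Lemma 4. For one Gaussian matrix $G$,
$$\widetilde V(G)=\sum_jw_jg_j\,o_jo_j^T+E(G),$$
where the $g_j=o_j^TGo_j$ are independent standard Gaussians. We have $\mathbb E\|E(G)\|_F^2=\|E\|_F^2$ and $\sum_jw_j^2\le2w$. By Markov's inequality, each of the events
$$\|E(G)\|\le10\|E\|_F,\qquad\sum_{j\ne i}w_j^2g_j^2\le200w$$
has probability at least $0.99$.

On the second event, at most $800/w$ of the numbers $w_jg_j$ with $j\ne i$ have magnitude at least $w/2$. Given these numbers, the probability that $wg_i$ falls within $w^2/10^4$ of one of them is at most $0.064$. Also, $|g_i|\ge1$ with probability greater than $0.31$. So, with probability at least $0.2$, the first event holds and $wg_i$ is separated from every other $w_jg_j$ by at least $w^2/10^4$.

By the Davis–Kahan theorem [20], if a simple eigenvalue has gap $g$, a symmetric perturbation of norm $e<g/2$ moves its unit eigenvector by $O(e/g)$, up to sign. Thus one eigenvector of $\widetilde V(G)$ is within $O_\Lambda(\sqrt\epsilon)$ of $\pm o_i$. This happens in at least one repetition with probability at least $1-\delta/n$.

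The selected unit vector $y$ then satisfies $\sum_jw_j\langle y,o_j\rangle^4\ge w-O_\Lambda(\sqrt\epsilon)$. The numbers $\langle y,o_j\rangle^2$ sum to one, so some $j$ has
$$w_j\langle y,o_j\rangle^2\ge w-O_\Lambda(\sqrt\epsilon).$$
This forces $w_j\ge w/2$, so $j\notin J$ by Lemma 4. It also forces $\langle y,o_j\rangle^2\ge1-O_\Lambda(\sqrt\epsilon)$.

After a choice of sign, Lemma 2 gives $\|S^{-1/2}y-r_j\|\lesssim\epsilon^{1/4}$. Keeping the $\Lambda$ largest entries at most doubles this error. The resulting error vector has at most $2\Lambda$ nonzeros, which gives the $\ell_1$ bound. ∎

**Proof of Theorem 1.** We show by induction that the estimates found so far correspond to distinct rows of $B$, are supported within the true supports, and have $\ell_1$ error at most $2\Gamma\epsilon$. By (A1), this implies (8).

Lemma 5 supplies an estimate of a new row, with $\ell_1$ error at most $\epsilon^{1/5}$ because $\epsilon$ is small. By Lemma 3, the three passes of Step 4 reduce the error successively to
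$$2\Gamma\epsilon^{2/5}\le\epsilon^{1/3},\qquad2\Gamma\epsilon^{2/3}\le\epsilon^{1/2},\qquad2\Gamma\epsilon,$$
and enforce the support condition. The constant $\Gamma$ was fixed independently of $J$, so the induction closes. The total failure probability is at most $\delta$. After $n$ rounds, (8) holds for the whole matrix. ∎

**Proof of Theorem 2.** Take $\epsilon=\Lambda^{-c}\zeta$ for a large absolute $c$. Apply Lemma 1 and Theorem 1, each with failure probability $\delta/2$. ∎

**Proof of Theorem 3.** Run DOSLAR with $\epsilon=\Lambda^{-c}$ for a large absolute $c$ and total failure probability $\delta/2$. Fix $j$, and put $d=S\hat r_j$. Then $\|d-De_j\|\lesssim\epsilon$ and $\langle d,r_j\rangle>0$. The objective of (C3) is positively homogeneous. It therefore suffices to show that it increases strictly from $r_j$ to $r_j+\Delta$, for every $\Delta\ne0$ with $\langle d,\Delta\rangle=0$.

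By convexity, the first term of the objective increases by at least
$$Q(\Delta)=\frac1N\sum_t\psi_t(\Delta^TZ_t),\qquad\psi_t(s)=\operatorname{sign}(X_{jt})\,s+1_{\{X_{jt}=0\}}|s| .$$
Let $h=D^T\Delta$, and let $h'$ be $h$ with its $j$th entry zeroed. For a fixed $\Delta$, (A2) gives
$$\mathbb EQ(\Delta)=h_j\,\mathbb E|x_j|+\mathbb E\chi,\qquad\chi=1_{\{x_j=0\}}\,|x^Th'| .$$
The cross terms in $\mathbb E\chi^2$ vanish by (A2), so (3) gives $\mathbb E\chi^2\ge\|h'\|^2/\Lambda$. By (5), $\mathbb E\chi^4\lesssim\|h'\|^4$. Hölder's inequality gives $\mathbb E\chi\ge(\mathbb E\chi^2)^{3/2}(\mathbb E\chi^4)^{-1/2}\gtrsim\|h'\|$.

On the constraint set, $|h_j|=|\langle De_j-d,\Delta\rangle|\lesssim\epsilon\|\Delta\|$, while $\|h\|\ge\|\Delta\|/\Lambda$. Hence $\mathbb EQ(\Delta)\ge\Lambda^{-c_1}\|\Delta\|$ there, for an absolute $c_1$. Set $\mu=\frac12\Lambda^{-c_1-1}$.

We next bound $\Xi=N\sup_{\|\Delta\|_1\le1}|Q(\Delta)-\mathbb EQ(\Delta)|$. This quantity does not involve $d$, so the data may be reused. Each $\psi_t$ is 1-Lipschitz and vanishes at zero. Symmetrization and the contraction principle [21, Theorem 4.12] give, for $\lambda>0$ and independent random signs $s_t$,
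$$\mathbb Ee^{\lambda\Xi}\le\mathbb E\exp\Big(4\lambda\max_a\Big|\sum_ts_tZ_{at}\Big|\Big)\le2n\exp(8\lambda^2N\Lambda^4).$$
The last step uses (3) and $\|D\|\le\Lambda$. Thus $\Pr(\Xi>N\mu)\le2n\exp(-N\mu^2/(32\Lambda^4))$. For the stated $N$, with probability at least $1-\delta/2$, we have $\Xi\le N\mu$ for all $j$.

Since $r_j$ has at most $\Lambda$ nonzeros, $\|r_j+\Delta\|_1-\|r_j\|_1\ge\|\Delta\|_1-2\sqrt\Lambda\,\|\Delta\|$. The total increase in the objective is therefore at least
$$\big(\Lambda^{-c_1}\|\Delta\|-\mu\|\Delta\|_1\big)+\mu\big(\|\Delta\|_1-2\sqrt\Lambda\,\|\Delta\|\big)>0 .$$
∎

**Proof of Corollary 1.** Now $\Sigma=DD^T$ has at most $\Lambda^2$ nonzeros in each row and column. Use half of the signals to estimate it by Lemma 1, and threshold at $\epsilon$. This gives $S_0$ with $\|S_0-\Sigma\|\lesssim\epsilon$.

The vector $u=\Sigma^{-1}z$ satisfies $D^Tu=x$, so it follows the transform model with $B=D^T$. Each entry of $S_0^{-1}z-u$ has the form $v^Tx$ with $\|v\|\lesssim\epsilon$. By (5) and Hölder's inequality, the second and fourth moments of $S_0^{-1}z$ and $u$ differ entrywise by $O_\Lambda(\epsilon)$. Estimate the former from the other half of the signals by Lemma 1, and apply Theorem 1. ∎

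**Proof of Proposition 1.** (a) By (1), $\sigma_{jt}^2=\sigma_{lt}^2$ almost surely for every $t$. Given the scales, the pair $(X_{jt},X_{lt})$ is an isotropic Gaussian, so its law is invariant under rotation.

(b) Let the entries of $X$ be independent, each zero with probability $1/2$ and $\mathcal N(0,2)$ otherwise. Let $B$ be block diagonal, with each $2\times2$ block chosen by a fair coin to be the identity or the rotation by $45^\circ$. Assumptions (A1)–(A3) hold with $\Lambda=3$.

Each block has identically zero data with probability $4^{-N}\ge n^{-1/2}$, independently of the other blocks. So the number $m$ of such blocks tends to infinity in probability. Given the data, their coins remain independent and fair. Distinct candidate rows are more than $1/2$ apart, even up to sign, so a successful estimate determines every coin. The probability of success is at most $\mathbb E2^{-m}\to0$. ∎

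## 4. CONCLUSIONS

We showed that convex programming recovers a well-conditioned transform with sparse rows and columns from logarithmically many signals, however far the transform lies from the analytical one. The codes may have dependent supports and magnitudes, provided that their entries are conditionally centered, have bounded eighth moments, and are pairwise separated. Under the further conditions (3), recovery is exact.

The result concerns what is possible in polynomial time. Problem (C1) has on the order of $n^4$ variables, we have not optimized the exponent of $\Lambda$, and we report no experiments. We do not claim that (P1) itself recovers $B$. It remains open whether the same guarantee can be had at a cost comparable to that of (P1), without column sparsity, or for overcomplete transforms.
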